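# Optimal Multi-class Bounds with Imperfect Labels: The Critical Gap of the Mislabeling Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imperfect labels are commonly described by a mislabeling matrix. Feofanov, Devijver and Amini bounded the true risk of a majority vote from such labels, assuming that each diagonal entry of this matrix exceeds the other entries of its row by a gap $\delta>0$. In this paper, we ask how large the gap must be for the imperfect labels to *determine* the risk. First, we find the exact critical gap for $K$ classes, which is $1/2-1/K$ for even $K$. For $\delta<1/2$, we show that the slack no bound can avoid tends to $1-2\delta/(1+\sqrt{1-4\delta^2})$ as $K$ grows. Then, we derive a PAC-Bayesian C-bound with imperfect labels whose error is optimal up to an absolute constant, simultaneously in the gap, the number of classes, the sample size and the complexity of the vote. With many classes and a critical gap, this error decreases as the fourth root of the sample size. The guarantee persists when the matrix is estimated from a number of examples per class that is logarithmic in $K$.

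## 1. Introduction

In many classification problems, true labels are expensive, while labels from a crowd or an automatic annotator are plentiful. One would like to use the latter to evaluate a classifier and to choose between classifiers.

Feofanov et al. (2021) studied this problem for the majority vote. They describe the annotator by a mislabeling matrix, and assume that every label is assigned more often to its own class than to any other class. The difference between the two probabilities, which we call the *gap*, lets them turn the error on imperfect labels into an upper bound on the true error, and then into a C-bound. Their correction is attractive because it uses only $2K$ entries of the matrix and requires no inversion. However, it can remain far from the true risk even with infinitely many examples.

In this paper, we ask whether this loss comes from the bound or from the assumption: *knowing that the gap is at least $\delta$, how precisely can the true risk be recovered from imperfect labels?* The answer has three parts.

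- **A critical gap.** The risk is determined for all such matrices exactly when $\delta>\delta_K$, where $\delta_K$ is explicit and increases to $1/2$. Any positive gap suffices for two or three classes, whereas ten classes require a gap above $0.4$.
- **The unavoidable slack.** We compute the worst slack of the best possible bound when the number of classes is unrestricted. It is close to the slack $1-\delta$ of the known bound for small $\delta$, but it vanishes like a square root at $\delta=1/2$.
- **The minimax rate.** We determine the optimal error from $u$ imperfect labels for every $K$ and $\delta$. For example, with $2^d$ voters and $\delta=1/2$, it is of order $\min\{(d/u)^{1/4},\sqrt{Kd/u}\}$.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 treats unlimited data, and Section 5 treats finite samples. Section 6 illustrates the results, and Section 7 lists open questions.

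## 2. Related Work

The C-bound controls the risk of a majority vote by two moments of its margin. It is due to Lacasse et al. (2007) for two classes and to Laviolette et al. (2017) in general. Building on Chittineni (1980), Feofanov et al. (2021, 2024) obtained a version for imperfect labels, together with a relaxation that adds a constant $\lambda$ to the gap. Their bound does not in general converge to the C-bound of the true labels.

When the mislabeling matrix is invertible, a loss can be corrected without bias (Natarajan et al., 2013; Patrini et al., 2017). The resulting guarantees depend on the size of the inverse (van Rooyen and Williamson, 2015; Zhang et al., 2021). Under a gap assumption, the classical estimate of Varah (1975) bounds this size by $1/(2\delta-1)$, and applies only for $\delta>1/2$. We show that the entries of the inverse are $O(1/\sqrt{2\delta-1})$ in this range, and we cover every other $\delta$ as well. Patrini et al. (2017) suggested mixing the matrix with the identity before inverting it. We use their device and show that, suitably tuned, it is minimax optimal.

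Dominance of the diagonal has also been studied for deterministic true labels (Gui et al., 2021). Diakonikolas et al. (2025) observed that a gap in the *columns* allows singular matrices with three classes, and derived computational lower bounds. Zhu et al. (2024) proved minimax bounds with an irreducible term for instance-dependent noise, where this term is a parameter of the model. Molinari (2008) studied the set of distributions compatible with misclassified data. The matrix itself may be estimated from trusted labels (Hendrycks et al., 2018) or, under further assumptions, from noisy ones (de Juan et al., 2026). We are not aware of earlier work that gives the critical gap, the slack or the rates obtained here.

Our statistical tools are standard: vector contraction (Maurer, 2016), rank-one updates of an inverse, and the methods of Le Cam and Assouad (Tsybakov, 2009). The principle of matching a linear estimator with a hardest pair of distributions is classical (Donoho and Liu, 1991).

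## 3. Framework and Definitions

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, let $\Delta_K$ be the probability simplex, and let $e_1,\dots,e_K$ be its vertices. We write $s_+=\max(s,0)$, $s_-=\max(-s,0)$ and $\|\mathbf A\|_{\max}=\max_{i,j}|A_{i,j}|$.

The true label $Y$ of an input $\mathbf x$ has distribution $\eta(\mathbf x)\in\Delta_K$. The imperfect label $\hat Y$ is independent of $\mathbf X$ given $Y$. The *mislabeling matrix* $\mathbf P$ has entries $p_{i,j}=P(\hat Y=i\mid Y=j)$. Its columns therefore sum to one, and $\hat Y$ has conditional distribution $\hat\eta(\mathbf x)=\mathbf P\eta(\mathbf x)$. For $\delta\in(0,1]$, we denote by $\mathcal M_K(\delta)$ the set of mislabeling matrices with *gap* at least $\delta$:
$$p_{c,c}-p_{c,j}\ge\delta\qquad\text{for all }j\ne c .$$

Let $\mathcal H$ be a countable set of classifiers, with a prior $\pi$ and a posterior $Q$. The class votes are $v_Q(\mathbf x,c)=Q\{h:h(\mathbf x)=c\}$, and the majority vote $B_Q(\mathbf x)$ is a class with the largest vote. The margin of a vote vector $v$ is $M(v,c)=v_c-\max_{j\neq c}v_j$. We set
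$$r(\mathbf x)=1-\eta_{B_Q(\mathbf x)}(\mathbf x),\qquad R(B_Q)=\mathbb E\,r(\mathbf X),\qquad \mu_q=\mathbb E\,M(v_Q(\mathbf X),Y)^q\quad(q=1,2).$$
When $\mu_2>0$, the C-bound (Laviolette et al., 2017; Feofanov et al., 2021) states that
$$R(B_Q)\le C(Q):=1-(\mu_1)_+^2/\mu_2 .$$
We call $C(Q)$ the *oracle* C-bound, since it depends on the true labels.

Let $\hat r(\mathbf x)=1-\hat\eta_c(\mathbf x)$ with $c=B_Q(\mathbf x)$. The results of Feofanov et al. (2021) rest on the inequality
$$r(\mathbf x)\le\frac{\hat r(\mathbf x)-1+\alpha(\mathbf x)}{\delta(\mathbf x)},\qquad \alpha(\mathbf x)=p_{c,c},\quad\delta(\mathbf x)=p_{c,c}-\max_{j\ne c}p_{c,j}.\tag{1}$$

Finally, we define the *critical gap* by $\delta_2=\delta_3=0$ and
$$\frac1{\delta_K}=2+\frac1{\lfloor K/2\rfloor-1}+\frac1{\lceil K/2\rceil-1}\qquad(K\ge4).$$
Thus $\delta_K=1/2-1/K$ for even $K$, and $1/4\le\delta_K\le1/2-1/K$ for all $K\ge4$. Throughout, we write
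$$g:=\delta-\delta_K .$$

## 4. Probabilistic Bounds from the Gap

In this section, $\mathbf P$ and $\hat\eta(\mathbf x)$ are known exactly. The smallest valid upper bound on $r(\mathbf x)$ is then the value of the linear program
$$\max\{1-\eta'_{B_Q(\mathbf x)}:\ \eta'\in\Delta_K,\ \mathbf P\eta'=\hat\eta(\mathbf x)\}.$$
Its largest excess over $r(\mathbf x)$, over all true distributions and predicted classes, is the *ambiguity*
$$W(\mathbf P)=\max\{\|\eta-\eta'\|_\infty:\ \eta,\eta'\in\Delta_K,\ \mathbf P\eta=\mathbf P\eta'\}.$$
We study $W_K(\delta)=\sup_{\mathbf P\in\mathcal M_K(\delta)}W(\mathbf P)$.

### 4.1 Inverse of the mislabeling matrix

We call $z=a-b$ a *contrast* if $a,b\in\Delta_K$ have disjoint supports. Every nonzero vector with zero sum is a positive multiple of a contrast. The next lemma says that hiding a coordinate of size $s$ requires the distributions $\mathbf Pa$ and $\mathbf Pb$ to share a mass of at least $\delta f(s)$ on that coordinate, where
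$$f(s)=\frac s{1-s}.$$

**Lemma 4.1.** *Let $\mathbf P\in\mathcal M_K(\delta)$, let $z=a-b$ be a contrast, and let $w=\mathbf Pz$. There exist $s_1,\dots,s_K\in[0,1)$ such that*
$$|z_c|\le s_c+\frac{|w_c|}\delta\quad\text{for all }c,\qquad\qquad\delta\sum_cf(s_c)=1-\frac{\|w\|_1}2.\tag{2}$$
*Moreover, if $\|z\|_\infty=1$, then $\|w\|_1\ge2\delta$.*

*Proof.* Set $o_c=\min\{(\mathbf Pa)_c,(\mathbf Pb)_c\}$ and $s_c=o_c/(\delta+o_c)$. Then $\delta f(s_c)=o_c$, and these numbers sum to $1-\|w\|_1/2$.

Suppose that $z_c>0$. Since $b_c=0$, we have $o_c\le(\mathbf Pb)_c\le p_{c,c}-\delta$. Hence
$$o_c+|w_c|\ge(\mathbf Pa)_c\ge p_{c,c}z_c\ge(\delta+o_c)|z_c|.$$
The inequality between the outer terms holds by symmetry if $z_c<0$, and trivially if $z_c=0$. Dividing by $\delta+o_c$ gives (2). If $|z_c|=1$, it gives $|w_c|\ge\delta$. As $w$ sums to zero, $\|w\|_1\ge2|w_c|$. ∎

The convexity of $f$ now yields the critical gap, and its strong convexity yields the size of the inverse.

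**Theorem 4.2.** *If $g>0$, every $\mathbf P\in\mathcal M_K(\delta)$ is invertible, and*
$$\|\mathbf P^{-1}\|_{\max}\le\Lambda(g):=18\left(\frac1{Kg}+\frac1{\sqrt g}\right).$$

*Proof.* We first show that every $z$ with zero sum satisfies, with $w=\mathbf Pz$,
$$\|z\|_1\le\frac7{2g}\|w\|_1,\qquad\qquad\|z\|_\infty\le\frac{\Lambda(g)}2\|w\|_1.\tag{3}$$
We may assume that $z=a-b$ is a contrast, so that $\|z\|_1=2$.

If $\|z\|_\infty=1$, both inequalities follow from $\|w\|_1\ge2\delta$, because $\delta=g$ for $K\le3$ and $\delta\ge\max(g,1/4)$ for $K\ge4$.

Otherwise, both supports have at least two elements, so $K\ge4$ and $\delta\ge1/4$. Since $f''\ge2$, for $s\in[0,1)$ and $s_0\in[0,1/2]$ we have
$$f(s)\ge f(s_0)+f'(s_0)(s-s_0)+(s-s_0)^2,\qquad 0<f'(s_0)\le4.\tag{4}$$
Let $S$ be the support of $a$, and let $k=|S|$. By (2), $\sum_{c\in S}s_c\ge1-\sum_{c\in S}|w_c|/\delta$. Summing (4) over $S$ with $s_0=1/k$ gives
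$$\delta\sum_{c\in S}f(s_c)\ge\frac{\delta k}{k-1}-4\sum_{c\in S}|w_c|.$$
The same holds on the complement of $S$, with $K-k$ in place of $k$. By convexity in $k$, we have $\frac k{k-1}+\frac{K-k}{K-k-1}\ge1/\delta_K$. Adding the two inequalities and using (2), we obtain $\frac72\|w\|_1\ge\delta/\delta_K-1\ge2g$. This is the first part of (3).

Next, we sum (4) over all classes with $s_0=2/K$, using $\sum_cs_c\ge2-\|w\|_1/\delta$. For every $c$, this gives
$$\frac72\|w\|_1\ge\frac{2K\delta}{K-2}-1+\delta\Big(s_c-\frac2K\Big)^2.$$
The difference $1/\delta_K-2K/(K-2)$ is zero for even $K$. For odd $K\ge5$, it equals $\frac4{(K-1)(K-2)(K-3)}\le5/K^2$. Since $\delta\ge\delta_K\ge1/4$, we deduce that $(s_c-2/K)^2\le5/K^2+14\|w\|_1$. Then (2) and $|w_c|\le\|w\|_1/2$ yield
$$|z_c|\le\frac5K+\sqrt{14\|w\|_1}+2\|w\|_1 .$$
Dividing by $\|w\|_1\ge4g/7$, we find $|z_c|/\|w\|_1\le9/(Kg)+7/\sqrt g$. This proves (3).

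The matrix $\mathbf P$ preserves the sum of coordinates, so (3) shows that its kernel is trivial. Applying (3) to $z=\mathbf P^{-1}(e_i-e_j)$ shows that two entries of the same row of $\mathbf P^{-1}$ differ by at most $\Lambda(g)$. Finally, $(\mathbf P^{-1}\mathbf P)_{c,j}=0$ for $j\ne c$, so a convex combination of the entries of row $c$ is zero. Each entry is therefore at most $\Lambda(g)$ in absolute value. ∎

For $\delta>1/2$, we have $g\ge\max\{1/K,\delta-1/2\}$. The theorem then gives $\|\mathbf P^{-1}\|_{\max}\le36/\sqrt{\delta-1/2}$, whatever the number of classes.

### 4.2 Tightness guarantees

The converse results rely on a family of singular matrices, constructed in Appendix A.

**Lemma 4.3.**

*(a) Let $K\ge4$ and $\beta\in[0,1/2)$. Some matrix in $\mathcal M_K(\delta_K-\beta^2)$ has in its kernel a contrast $a-b$ with $a_1\ge\max\{\beta,2/K\}$.*

*(b) Let $s\in(0,1)$ satisfy $\delta\big(2+\frac{s^2}{1-s}\big)<1$. For all large $K$, some matrix in $\mathcal M_K(\delta)$ has in its kernel a contrast $a-b$ with $a_1=s$.*

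**Theorem 4.4.** *We have $W_K(\delta)=0$ if and only if $\delta>\delta_K$. Moreover, for $0<\delta<1/2$,*
$$\sup_KW_K(\delta)=\lim_{K\to\infty}W_K(\delta)=W_\infty(\delta):=1-\frac{2\delta}{1+\sqrt{1-4\delta^2}}.$$

*Proof.* The first statement follows from Theorem 4.2 and from Lemma 4.3(a) with $\beta=0$.

Suppose that $\mathbf P\eta=\mathbf P\eta'$ with $\eta\ne\eta'$. Rescale $\eta-\eta'$ to a contrast $z$, which does not decrease its norm, and set $s=\|z\|_\infty$. Lemma 4.1 with $w=0$ gives $s<1$ and
$$1\ge\delta\sum_cf(|z_c|)=\delta\sum_c\Big(|z_c|+\frac{z_c^2}{1-|z_c|}\Big)\ge\delta\Big(2+\frac{s^2}{1-s}\Big).$$
The last expression increases with $s$. It equals $1$ when $\delta(1-s)^2-(1-s)+\delta=0$, that is, at $s=W_\infty(\delta)$. Hence $W_K(\delta)\le W_\infty(\delta)$. Conversely, Lemma 4.3(b) gives $W_K(\delta)\ge s$ for every $s<W_\infty(\delta)$ and all large $K$. ∎

Mixing the singular matrices with the identity gives the hard instances that we need in Section 5.

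**Lemma 4.5.** *For all $K\ge2$, $\delta\in(0,1]$ and $t\in(0,1]$, there exist $\mathbf P\in\mathcal M_K(\delta)$ with diagonal entries at least $1/8$, a contrast $a-b$ and a number $\nu$ such that*
$$\mathbf P(a-b)=\nu(a-b),\qquad0\le\nu\le\min\{\delta,\,3(t+g_+)\},\qquad a_1\ge\frac15\Big(\frac1K+\sqrt{t+|g|}\Big).$$

*Proof.* If $K\le3$, exchange classes 1 and 2 with probability $(1-\delta)/2$ and leave any third class unchanged. Take $a=e_1$, $b=e_2$ and $\nu=\delta=g$.

If $K\ge4$, let $\mathbf P_0$ and $a-b$ be given by Lemma 4.3(a) with $\beta=\frac14\sqrt{t+|g|}$. The bound on $a_1$ is immediate. Put $\tau=\delta_K-\beta^2\in[1/8,1/2)$, and define
$$\nu=\frac{(\delta-\tau)_+}{1-\tau},\qquad\mathbf P=(1-\nu)\mathbf P_0+\nu\mathbf I .$$
The gap of $\mathbf P$, and hence each diagonal entry, is at least $(1-\nu)\tau+\nu=\max\{\tau,\delta\}$. Clearly $\nu\le\delta$. Finally, $\delta-\tau=g+(t+|g|)/16\le\frac{17}{16}(t+g_+)$, which gives the other bound on $\nu$. ∎

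In particular, for $g>0$ and $t=g$ we get $\|\mathbf P^{-1}\|_{\max}\ge a_1/(2\nu)\ge\frac1{60}\big(\frac1{Kg}+\frac1{\sqrt g}\big)$. Theorem 4.2 is thus tight up to an absolute constant for every $K$ and every $\delta>\delta_K$.

### 4.3 Gap in the columns

One may instead compare each diagonal entry with the rest of its column, as Diakonikolas et al. (2025) do. With many classes, the transition is again at $1/2$, but the square root disappears.

**Proposition 4.6.** *Consider the mislabeling matrices with $p_{j,j}-p_{c,j}\ge\sigma>0$ for all $c\ne j$. If $\sigma\ge1/2$, they are invertible and $\|\mathbf P^{-1}\|_{\max}\le4$. If $\sigma<1/2$, the supremum of $W(\mathbf P)$ over these matrices and all $K$ is $\min\{1,(1-2\sigma)/\sigma\}$.*

The proof is in Appendix A. The blow-up of the inverse as $\delta$ decreases to $1/2$ is therefore specific to the gap that appears in (1).

## 5. An Optimal C-Bound with Imperfect Labels

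We now observe $u$ independent examples $(\mathbf x_i,\hat y_i)$, and we know that $\mathbf P\in\mathcal M_K(\delta)$. We consider two settings:

- the matrix is *known*, and we put $\hat{\mathbf P}=\mathbf P$;
- the matrix is *estimated* on an independent sample with $m$ examples from each true class, and column $j$ of $\hat{\mathbf P}$ is the empirical distribution of $\hat Y$ in class $j$.

All the rates are expressed through one function,
$$\rho(t):=\Big(\frac1K+\sqrt{t+|g|}\Big)\frac t{t+g_+},\qquad t>0 .$$
Note that $\rho(t)$ is nondecreasing, $\rho(t)/t$ is nonincreasing, and $\rho(1)\ge1/\sqrt2$. In the upper bounds we assume that $\rho(t)\le1/72$, which implies $t\le1$. Otherwise, an error of order $\rho(t)$ is achieved trivially.

### 5.1 Relaxed correction

The $\lambda$-relaxation of Feofanov et al. (2021) replaces $\alpha(\mathbf x)$ and $\delta(\mathbf x)$ in (1) by their values for $\mathbf P+\lambda\mathbf I$. We keep this shift, but invert the whole matrix:
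$$\mathbf A:=(\hat{\mathbf P}+\lambda\mathbf I)^{-1},\qquad\lambda:=6t+4g_- .$$
With $L:=\Lambda(t+|g|)$, a direct computation for each sign of $g$ gives
$$(t+g_-)L=18\rho(t).\tag{5}$$

**Proposition 5.1.** *Let $\rho(t)\le1/72$ and $\epsilon\in(0,1)$. If the matrix is estimated, assume that $2mt^2\ge\ln(4K^2/\epsilon)$. With probability at least $1-\epsilon$, the matrix $\mathbf A$ exists and*
$$\|\mathbf A\|_{\max}\le L,\qquad\|\mathbf A\mathbf P-\mathbf I\|_{\max}\le180\,\rho(t).$$

*Proof.* Let $\mathbf P'$ be any mislabeling matrix with $\|\mathbf P'-\mathbf P\|_{\max}\le t$. The gap of the mislabeling matrix $(\mathbf P'+\lambda\mathbf I)/(1+\lambda)$ exceeds $\delta_K$ by at least
$$\frac{g-2t+\lambda(1-\delta_K)}{1+\lambda}\ge\frac{t+|g|}{1+\lambda}.$$
Since $\Lambda(s/(1+\lambda))\le(1+\lambda)\Lambda(s)$, Theorem 4.2 gives
$$\|(\mathbf P'+\lambda\mathbf I)^{-1}\|_{\max}\le L.\tag{6}$$
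With $\mathbf E=\hat{\mathbf P}-\mathbf P$, we have $\mathbf A\mathbf P-\mathbf I=-\lambda\mathbf A-\mathbf A\mathbf E$. For a known matrix, $\mathbf E=0$ and (5) concludes.

For an estimated matrix, we must handle the dependence of $\mathbf A$ on $\mathbf E$. Let $\mathbf P^{(j)}$ be $\hat{\mathbf P}$ with its $j$-th column replaced by the true one. It is independent of $\mathbf Ee_j$. Whenever $\|\mathbf P^{(j)}-\mathbf P\|_{\max}\le t$, define
$$y^{(j)}=(\mathbf P^{(j)}+\lambda\mathbf I)^{-1}\mathbf Ee_j .$$
Given $\mathbf P^{(j)}$, each coordinate of $y^{(j)}$ is the deviation from its mean of an average of $m$ independent variables, which lie in $[-L,L]$ by (6). We apply Hoeffding's inequality to these coordinates and to the entries of $\mathbf E$. With probability at least $1-4K^2e^{-2mt^2}\ge1-\epsilon$,
$$\|\mathbf E\|_{\max}\le t\qquad\text{and}\qquad\|y^{(j)}\|_\infty\le2Lt\quad\text{for all }j .$$
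On this event, (6) applies to $\hat{\mathbf P}$. Since $\hat{\mathbf P}=\mathbf P^{(j)}+\mathbf Ee_je_j^\top$, we have
$$(\hat{\mathbf P}+\lambda\mathbf I)\,y^{(j)}=(1+y^{(j)}_j)\,\mathbf Ee_j .$$
By (5), $2Lt\le1/2$. Hence $\mathbf A\mathbf Ee_j=y^{(j)}/(1+y_j^{(j)})$ has entries at most $4Lt$ in absolute value. It follows that $\|\mathbf A\mathbf P-\mathbf I\|_{\max}\le(10t+4g_-)L\le180\rho(t)$. ∎

Feofanov et al. (2021) pointed out that a correction using all $K^2$ entries may suffer more from estimation error than one using $2K$ entries. The proposition shows that these errors do not accumulate. Up to a constant, it asks for no more examples than Hoeffding's inequality requires to estimate the $K$ diagonal entries within $t$.

### 5.2 PAC-Bayesian theorem

Proposition 5.1 controls $\mathbf A$ only entry by entry. This suffices because the margin is nearly the same for all classes with a small vote. For $v\in\Delta_K$, let $v^*=\max_cv_c$ and define, for $q=1,2$,
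$$D_q(v,c)=M(v,c)^q-(-v^*)^q,\qquad\ell_q(v,j)=(-v^*)^q+\sum_cA_{c,j}D_q(v,c).$$
We estimate the true margin moments by
$$\hat\mu_q=\frac1u\sum_{i=1}^u\ell_q(v_Q(\mathbf x_i),\hat y_i).$$

**Theorem 5.2.** *Let $\mathbf P\in\mathcal M_K(\delta)$, $\kappa\ge0$ and $\epsilon\in(0,1/2)$. Let $t$ satisfy*

- *$ut^2\ge\kappa+\ln(4/\epsilon)$ and $\rho(t)\le1/72$,*
- *$2mt^2\ge\ln(4K^2/\epsilon)$, if the matrix is estimated.*

*Put $\xi=1500\rho(t)$. With probability at least $1-2\epsilon$, every posterior with $\mathrm{KL}(Q\|\pi)\le\kappa$ satisfies $|\hat\mu_q-\mu_q|\le\xi$ for $q=1,2$. If also $\mu_2>0$, then*
$$R(B_Q)\le C(Q)\le1-\frac{(\hat\mu_1-\xi)_+^2}{\hat\mu_2+\xi}\le C(Q)+\frac{6\xi}{\mu_2}.\tag{7}$$

*Proof.* We condition on a matrix $\mathbf A$ satisfying Proposition 5.1. Given $\mathbf X=\mathbf x$, with $v=v_Q(\mathbf x)$,
$$\mathbb E\big[\ell_q(v,\hat Y)-M(v,Y)^q\mid\mathbf x\big]=\sum_cD_q(v,c)\,\big[(\mathbf A\mathbf P-\mathbf I)\eta(\mathbf x)\big]_c .$$
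Lemma B.1 gives $\sum_c|D_q(v,c)|\le2$, so $|\mathbb E\hat\mu_q-\mu_q|\le360\rho(t)$. By Lemma B.2 and (5), with probability at least $1-\epsilon$, all these posteriors satisfy $|\hat\mu_q-\mathbb E\hat\mu_q|\le63Lt\le1134\rho(t)$. Thus $|\hat\mu_q-\mu_q|\le\xi$, which implies the second inequality of (7).

For the third, we use $(\hat\mu_1-\xi)_+^2\ge(\mu_1)_+^2-4\xi$, $\hat\mu_2+\xi\le\mu_2+2\xi$ and $\mu_1^2\le\mu_2$. The excess over $C(Q)$ is then at most
$$\frac{(\mu_1)_+^2}{\mu_2}-\frac{(\mu_1)_+^2-4\xi}{\mu_2+2\xi}\le\frac{6\xi}{\mu_2}.\qquad∎$$

The theorem also covers individual classifiers.

**Corollary 5.3.** *Let $\mathcal H$ be finite, and let $t$ be as in Theorem 5.2 with $\kappa=\ln|\mathcal H|$. With probability at least $1-2\epsilon$, the risks of all $h\in\mathcal H$ can be estimated within $750\rho(t)$. The minimizer of these estimates has risk at most $\min_{h\in\mathcal H}R(h)+1500\rho(t)$.*

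*Proof.* Take the uniform prior. The point mass at $h$ has divergence $\kappa$ and satisfies $\mu_1=1-2R(h)$. We estimate $R(h)$ by $(1-\hat\mu_1)/2$. ∎

### 5.3 Tightness guarantees

We now show that no method improves on $\rho$, even when the matrix is known.

**Theorem 5.4.** *For all $K\ge2$, $\delta\in(0,1]$ and integers $1\le d\le u$, there exist $\mathbf P\in\mathcal M_K(\delta)$ and a set $\mathcal H$ of $2^d$ classifiers with the following property. For each quantity below and each procedure, there is a distribution of $(\mathbf X,Y)$ under which, with probability at least $1/4$, that quantity is at least $10^{-6}\rho(\sqrt{d/u})$:*

- *the excess risk $R(\hat h)-\min_{h\in\mathcal H}R(h)$ of a learned classifier $\hat h$, which need not belong to $\mathcal H$;*
- *the largest error in estimating $R(h)$ over $h\in\mathcal H$;*
- *the largest error in estimating $C(Q)$ over the point masses $Q$, for which $\mu_2=1$.*

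*Proof.* Put $t=\sqrt{d/u}$ and take $\mathbf P,a,b,\nu$ from Lemma 4.5. Number the classes so that $b_2>0$. Starting from $(a+b)/6$, distribute the remaining mass $2/3$ between classes 1 and 2 to obtain $\bar\eta\in\Delta_K$ with $\bar\eta_1=\bar\eta_2\ge1/3$. Define
$$\eta^\pm=\bar\eta\pm\frac\theta6(a-b)\in\Delta_K,\qquad\theta=\frac t{96(t+g_+)}.$$
Class 1 is the most likely under $\eta^+$, and class 2 under $\eta^-$. In both cases, the lead over every other class is at least
$$\Gamma=\theta(a_1+b_2)/6\ge\rho(t)/2880 .$$
Since the diagonal entries of $\mathbf P$ are at least $1/8$, we have, coordinate by coordinate,
$$|\mathbf P\eta^\pm-\mathbf P\bar\eta|\le\theta\nu\,\bar\eta\le8\theta\nu\,\mathbf P\bar\eta\le\frac t4\,\mathbf P\bar\eta .$$
Therefore $\mathrm{KL}(\mathbf P\eta^+\|\mathbf P\eta^-)\le\chi^2(\mathbf P\eta^+\|\mathbf P\eta^-)\le t^2/3$.

Let the input space be $\{0,1,\dots,d\}$. The point $0$ has mass $3/4$ and true label 1. Each point $i\ge1$ has mass $1/(4d)$ and label distribution $\eta^{\omega_i}$, where $\omega\in\{+,-\}^d$. Let $\mathcal H$ consist of the classifiers with values in $\{1,2\}$ and $h(0)=1$. It contains the optimal classifier $h_\omega$.

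If two sign vectors differ in one coordinate, the divergence between the laws of the samples is at most $ut^2/(12d)=1/12$. By Pinsker's inequality, their total variation distance is at most $1/4$. So for uniform $\omega$, any $\hat h$ differs from $h_\omega$ at each $i\ge1$ with probability at least $3/8$.

Let $F$ be the fraction of the $d$ points where they differ. For some $\omega$ we have $\mathbb EF\ge3/8$, and hence $P(F\ge1/8)\ge1/4$. On this event, the excess risk is at least $\Gamma/32\ge10^{-5}\rho(t)$.

For the other two statements, we apply this conclusion to the classifier in $\mathcal H$ with the smallest estimate. Its excess risk is at most twice the largest error in estimating $R$. The same holds for the error in estimating $C$. Indeed, $C=4R(1-R)$ for a point mass, and this function has slope at least 2 on $[0,1/4]$, which contains all the risks. ∎

For a fixed confidence level, Corollary 5.3 and Theorem 5.4 show that the minimax error with a known matrix is $\rho(\sqrt{d/u})$, up to absolute constants. The cost of estimating the matrix is described by the same function.

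**Proposition 5.5.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$ and $\delta\le3/4$, and let the matrix be unknown, with $m\ge1$ examples per class. Even if the law of $(\mathbf X,\hat Y)$ is given, every estimator of the risk of the classifier $h\equiv1$ errs by at least $c_0\,\rho(1/\sqrt m)$ with probability at least $1/4$, for some $\mathbf P\in\mathcal M_K(\delta)$ and some distribution.*

The proof is in Appendix B. In this range of $\delta$, the requirement on $m$ in Theorem 5.2 is thus optimal up to the factor $\ln K$.

## 6. Numerical Illustration

We compare Theorem 4.4 with the bound (1), truncated at 1. For $K\ge3$, the worst slack of this bound over $\mathcal M_K(\delta)$ is exactly $1-\delta$.

Indeed, since $\hat\eta_c\ge\alpha(\mathbf x)\eta_c$, the slack is at most $\eta_c-\big(1-\alpha(\mathbf x)(1-\eta_c)/\delta(\mathbf x)\big)_+$. The maximum of this expression over $\eta_c$ is $1-\delta(\mathbf x)/\alpha(\mathbf x)\le1-\delta$. For equality, let the only mislabeling be from class 2 to class 1, with probability $1-\delta$. If $\eta=(1-\delta)e_1+\delta e_3$ and class 1 is predicted, the risk is $\delta$ while (1) returns 1.

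| Gap $\delta$ | 0.1 | 0.3 | 0.4 | 0.45 | 0.49 | 0.5 |
|---|---|---|---|---|---|---|
| Worst slack of (1) | 0.900 | 0.700 | 0.600 | 0.550 | 0.510 | 0.500 |
| Unavoidable slack $W_\infty(\delta)$ | 0.899 | 0.667 | 0.500 | 0.373 | 0.183 | 0 |

*Table 1: Slack with unlimited data and an unrestricted number of classes.*

As $W_\infty(\delta)=1-\delta-\delta^3+O(\delta^5)$, the bound (1) is almost optimal in the worst case for small gaps and many classes. From $\delta=1/2$ on, all of its slack can be removed.

| Regime | Order of the minimax error |
|---|---|
| $\delta\le\delta_K$ | $1/K+\sqrt{\delta_K-\delta}+(d/u)^{1/4}$ |
| $0<g\le\sqrt{d/u}$ | $1/K+(d/u)^{1/4}$ |
| $g\ge\sqrt{d/u}$ | $\big(\frac1{Kg}+\frac1{\sqrt g}\big)\sqrt{d/u}$ |

*Table 2: The rate $\rho(\sqrt{d/u})$ for $2^d$ voters and $u\ge d$ imperfect labels.*

At $\delta=1/2$, $g$ is of order $1/K$. An accuracy $\xi$ then requires of the order of $d\min\{\xi^{-4},K\xi^{-2}\}$ imperfect labels, against $d\,\xi^{-2}$ true labels.

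## 7. Conclusion and Future Work

We determined what a gap in the mislabeling matrix guarantees about the true risk: the exact critical gap, the exact limiting ambiguity below it, and the minimax rate on both sides. A shifted inverse of the matrix attains this rate for the margin moments of majority votes, and so for their C-bound when the second moment is bounded away from zero.

Several questions remain. Firstly, our constants are large and have not been optimized, so (7) would need sharpening to serve as a numerical certificate. Secondly, we do not know the exact value of $W_K(\delta)$ for finite $K$ below the critical gap, nor whether the factor $\ln K$ in the number of examples per class is needed. Thirdly, like (1), our results assume that $\hat Y$ is independent of $\mathbf X$ given $Y$. Pseudo-labels computed from the same features generally violate this assumption, and it would be useful to know how the ambiguity grows under small violations.

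## A. Tools for Section 4

**Proof of Lemma 4.3.** Let $k=\lfloor K/2\rfloor$, $n=\lceil K/2\rceil$, $s\in[1/k,1)$ and $s'=(1-s)/(k-1)\le1/k$. Let $a$ give mass $s$ to class 1 and mass $s'$ to each of the classes $2,\dots,k$. Let $b$ be uniform on the other $n$ classes. Given $\alpha_1,\dots,\alpha_k\in[0,1]$, put $\bar\alpha=\sum_{c\le k}\alpha_ca_c$ and define
$$\mathbf P_0e_j=\begin{cases}\alpha_je_j+(1-\alpha_j)\,b,&j\le k,\\[2pt] \sum_{c\le k}\alpha_ca_ce_c+(1-\bar\alpha)\,e_j,&j>k.\end{cases}\tag{8}$$
This is a mislabeling matrix. Both $\mathbf P_0a$ and $\mathbf P_0b$ equal $\sum_{c\le k}\alpha_ca_ce_c+(1-\bar\alpha)b$.

For $0<\tau\le1-s$, choose $\alpha_c=\tau/(1-a_c)$. A row $c\le k$ has gap $\alpha_c(1-a_c)=\tau$. A row $c>k$ has gap
$$1-\tau\Big(\frac s{1-s}+\frac{1-s}{1-s'}\Big)-\frac1n\Big(1-\frac\tau{1-s'}\Big).$$
This is at least $\tau$ exactly when $\tau F_K(s)\le1$, where
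$$F_K(s)=\frac n{n-1}\Big(\frac1{1-s}+\frac{1-s-1/n}{1-s'}\Big).$$

For (a), take $s=\max\{\beta,1/k\}\le1/2$ and $\tau=\delta_K-\beta^2\in(0,1/2)$. If $s=1/k$, then $F_K(s)=\frac k{k-1}+\frac n{n-1}=1/\delta_K$, and we are done. Otherwise $s=\beta$. Using $1-s-1/n\ge0$ and $1/(1-s')\le k/(k-1)$, we get
$$F_K(s)\le\frac k{k-1}+\frac n{n-1}\Big(\frac1{1-s}-s\Big)=\frac1{\delta_K}+\frac n{n-1}\cdot\frac{s^2}{1-s}\le\frac1{\delta_K}+4s^2 .$$
Since $\delta_K<1/2$, we have $(\delta_K-s^2)(1/\delta_K+4s^2)\le1$, as required.

For (b), take $\tau=\delta$. As $K\to\infty$, $F_K(s)$ tends to $\frac1{1-s}+1-s=2+\frac{s^2}{1-s}$, which is less than $1/\delta$. This inequality also implies $\delta<1-s$. ∎

**Proof of Proposition 4.6.** Let $z=a-b$ be a contrast and $w=\mathbf Pz$. By symmetry, assume that $\|z\|_\infty=a_c$. Let $S$ be the support of $a$. Then $\sum_{j\in S}(\mathbf Pa)_j\ge\sigma$, and
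$$\sum_{j\notin S}(\mathbf Pb)_j\ge\sum_jb_jp_{j,j}\ge\sigma+(\mathbf Pb)_c\ge\sigma+\sigma a_c-\frac{\|w\|_1}2 .$$
These two sums add up to at most $\sum_j\max\{(\mathbf Pa)_j,(\mathbf Pb)_j\}=1+\|w\|_1/2$. Hence
$$\|w\|_1\ge2\sigma-1+\sigma\|z\|_\infty .$$
For $\sigma\ge1/2$, this gives $\|z\|_\infty\le2\|w\|_1$, and we conclude as in Theorem 4.2. For $\sigma<1/2$, taking $w=0$ gives the upper bound on $W(\mathbf P)$.

Conversely, fix $0<s<\min\{1,(1-2\sigma)/\sigma\}$ and use (8) with all $\alpha_c=\sigma+1/n$, for large $K$. The first $k$ columns have gap at least $\sigma$. The gap of the other columns tends to $1-\sigma-\sigma s>\sigma$ as $K\to\infty$. Since $W(\mathbf P_0)\ge s$, the result follows. ∎

## B. Tools for Section 5

### B.1 Tools for Theorem 5.2

In this subsection, $\mathbf A$ is a fixed matrix with $\|\mathbf A\|_{\max}\le L$, and $L\ge1$.

**Lemma B.1.** *For $q=1,2$, we have $|D_q(v,c)|\le2v_c$, and hence $|\ell_q|\le3L$. Moreover, with $\Phi_j(v)=\big(v,\ \sum_cA_{c,j}v_c/L\big)\in\mathbb R^{K+1}$,*
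$$|\ell_q(v,j)-\ell_q(v',j)|\le11L\,\|\Phi_j(v)-\Phi_j(v')\|_2\qquad\text{for all }v,v'\in\Delta_K .$$

*Proof.* Let $\gamma_c=M(v,c)_+\in[0,v_c]$. Then $M(v,c)=v_c-v^*+\gamma_c$ and $(v_c-v^*)\gamma_c=0$. Therefore
$$D_1=v_c+\gamma_c\in[0,2v_c],\qquad D_2=v_c^2+\gamma_c^2-2v_cv^*\in[-2v_c,0].$$

Let $\zeta\in[-1,1]$ be the last coordinate of $\Phi_j(v)$. We can write
$$\ell_1=-v^*+L\zeta+\sum_cA_{c,j}\gamma_c,\qquad\ell_2=(v^*)^2-2Lv^*\zeta+\sum_cA_{c,j}(v_c^2+\gamma_c^2).$$
Put $\vartheta=\|v-v'\|_\infty$, and let $c,c'$ be maximizers of $v,v'$. The vectors $\gamma,\gamma'$ vanish outside $c,c'$ respectively. If $c=c'$, then $\|\gamma-\gamma'\|_1\le2\vartheta$ directly. If $c\ne c'$, then
$$\|\gamma-\gamma'\|_1\le(v_c-v_{c'})+(v'_{c'}-v'_c)\le2\vartheta .$$
It follows that $\sum_i|\gamma_i^2-\gamma_i'^2|\le4\vartheta$. We also have $\sum_i|v_i^2-v_i'^2|\le2\vartheta$ and $|v^*-v'^*|\le\vartheta$. Thus both $\ell_1$ and $\ell_2$ change by at most $10L\vartheta+2L|\zeta-\zeta'|$. The Cauchy–Schwarz inequality concludes. ∎

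The multi-class margin is not linear in $Q$, so a change of measure cannot be applied to it directly. We first use the contraction inequality of Maurer (2016). It states that if real functions $\psi_i$ and vector functions $\phi_i$ on a countable set satisfy $\psi_i(s)-\psi_i(s')\le\|\phi_i(s)-\phi_i(s')\|_2$, then
$$\mathbb E\sup_s\sum_i\omega_i\psi_i(s)\le\sqrt2\;\mathbb E\sup_s\sum_i\langle\boldsymbol\omega_i,\phi_i(s)\rangle,$$
where the $\omega_i$ and the coordinates of the $\boldsymbol\omega_i$ are independent uniform signs.

**Lemma B.2.** *With probability at least $1-\epsilon$, for $q=1,2$ and every $Q$ with $\mathrm{KL}(Q\|\pi)\le\kappa$,*
$$|\hat\mu_q-\mathbb E\hat\mu_q|\le63L\sqrt{\frac{\kappa+\ln(4/\epsilon)}u}.$$

*Proof.* By continuity, it suffices to consider a countable subset of these posteriors that is dense in total variation. Since $\Phi_j$ is linear, $\Phi_j(v_Q(\mathbf x))=\mathbb E_{h\sim Q}\Phi_j(e_{h(\mathbf x)})$. Let $Z_h=\sum_i\langle\boldsymbol\omega_i,\Phi_{\hat y_i}(e_{h(\mathbf x_i)})\rangle$. For either sign, symmetrization, Lemma B.1 and contraction give
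$$\mathbb E\sup_Q\pm(\hat\mu_q-\mathbb E\hat\mu_q)\le\frac{22\sqrt2L}u\;\mathbb E\sup_Q\mathbb E_{h\sim Q}Z_h .$$
As $\|\Phi_j(e_c)\|_2^2\le2$, we have $\mathbb Ee^{\beta Z_h}\le e^{\beta^2u}$ for $\beta>0$. The Donsker–Varadhan inequality reads $\beta\,\mathbb E_{h\sim Q}Z_h\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_{h\sim\pi}e^{\beta Z_h}$. Together with Jensen's inequality, it yields
$$\mathbb E\sup_Q\mathbb E_{h\sim Q}Z_h\le\inf_{\beta>0}(\kappa/\beta+\beta u)=2\sqrt{\kappa u}.$$
Changing one example changes each of the four suprema (two signs, two moments) by at most $6L/u$. By McDiarmid's inequality and a union bound, with probability at least $1-\epsilon$ they are all at most
$$44\sqrt2\,L\sqrt{\kappa/u}+3\sqrt2\,L\sqrt{\ln(4/\epsilon)/u}.$$
The Cauchy–Schwarz inequality gives the stated form. ∎

### B.2 Proof of Proposition 5.5

We take an input space with a single point. First suppose that $g\ge0$. Put $t=1/(8\sqrt m)$ and $g'=g+t$, and apply Lemma 4.5 with the gap $\delta+t\le7/8$. The resulting matrix $\mathbf P$ is invertible, and $0<\nu\le\min\{7/8,6g'\}$.

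Since $(\mathbf P^{-1}-\mathbf I)(a-b)=(1/\nu-1)(a-b)$, some column $z=(\mathbf P^{-1}-\mathbf I)e_j$ satisfies
$$|z_1|\ge\frac{a_1(1-\nu)}{2\nu}\ge\frac{a_1}{96g'} .$$
This vector has zero sum and $\|\mathbf Pz\|_1\le2$, so $\|z\|_1\le7/g'$ by (3). With $\beta=t/14$, and $|z|$ taken coordinate by coordinate, define
$$\mathbf P'=\mathbf P+\beta(e_j-\mathbf Pe_j)e_j^\top,\qquad\eta'=\frac{e_j}2+\frac{|z|}{2\|z\|_1},\qquad\eta=\eta'+\beta\eta'_jz .$$
Passing from $\mathbf P$ to $\mathbf P'$ only moves mass to the diagonal, so both matrices belong to $\mathcal M_K(\delta)$. As $\beta\|z\|_1\le1/2$, we have $\eta,\eta'\in\Delta_K$. By construction $\mathbf P\eta=\mathbf P'\eta'$, so the two models give the same law of $(\mathbf X,\hat Y)$.

Their class-wise samples differ in law only for class $j$. Bounding the divergence by the $\chi^2$ distance, we find that it is at most $m\beta^2(1/p_{j,j}-1)\le7m\beta^2<10^{-3}$. On the other hand, the risks of $h\equiv1$ differ by
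$$|\eta_1-\eta'_1|\ge\frac t{28}\cdot\frac{a_1}{96(t+g)}\ge\frac{\rho(t)}{13440}.$$
By Pinsker's inequality, any estimator errs by at least half of this difference with probability at least $1/4$ in one of the two models. Since $\rho(t)\ge\rho(1/\sqrt m)/8$, the claim follows for $g\ge0$.

If $g<0$, then $\mathcal M_K(\delta)\supset\mathcal M_K(\delta_K)$, and the case $g=0$ gives a lower bound of order $1/K+m^{-1/4}$. In addition, Lemma 4.3(a) with $\beta=\sqrt{|g|}/2$ gives two indistinguishable models whose risks differ by at least $\sqrt{|g|}/2$. The larger of these two bounds is at least a constant multiple of $\rho(1/\sqrt m)$. ∎
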